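\documentclass[10pt,reqno,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\vp}{\varphi}
\newcommand{\ep}{\varepsilon}
\newcommand{\bg}{\boldsymbol g}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bk}{\boldsymbol k}
\newcommand{\bz}{\boldsymbol\zeta}
\newcommand{\MH}{\mathbf H}
\newcommand{\B}{\mathfrak B}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\go}{\rightsquigarrow}

\begin{document}
\title[Open-loop stirring reproduces feedback]{Open-loop stirring approximately reproduces feedback in a three-dimensional sixth-order Cahn--Hilliard--Brinkman system with quartic potential}
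\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Brinkman equation coupled with a sixth-order Cahn--Hilliard equation in a smooth bounded domain of $\R^3$, with quartic potential, a mass source, and constant viscosity, friction and mobility. The control is a body force of unrestricted size, supported in an arbitrary nonempty open set and chosen without knowledge of the initial phase field. We prove that in arbitrarily short time the solution operator approximates, uniformly on a compact subset of $L^2$, every continuous map that preserves mass, does not increase variance and is odd on antipodal pairs. For odd sources these conditions are also necessary. It follows that, on a compact set of nonconstant $H^2$ data without antipodal pairs, one force approximately reproduces the phase trajectories generated by any forces depending continuously on the datum. For a square-integrable random datum whose law is singular to its reflection, knowing the datum therefore does not lower the infimum of the expected phase-tracking cost. Both approximation theorems are false in two dimensions.
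\end{abstract}
\maketitle

\section{Introduction}

Sixth-order Cahn--Hilliard equations describe mixtures whose interfaces resist bending. When the mixture fills a porous medium, a natural way to shape its pattern is to stir it. The force produced by optimal control theory depends on the initial pattern, which after a quench is usually unknown. We ask how much is lost if one force has to serve all initial patterns at once.

\subsection{Model and problem description}
Let $\Omega\subset\R^3$ be bounded, open and connected, with smooth boundary $\Gamma$, and let $Q=\Omega\times(0,T)$. The state system is
\begin{equation}\label{CHB}
\left\{\begin{aligned}
&-\eta\Delta\bv+\lambda\bv+\nabla\pi=\mu\nabla\vp+\bg,\qquad \operatorname{div}\bv=0&&\text{in }Q,\\
&\partial_t\vp+\bv\cdot\nabla\vp-\Delta\mu=S(\vp)&&\text{in }Q,\\
&\mu=-\Delta w+(f'(\vp)+\nu)w,\qquad w=-\Delta\vp+f(\vp)&&\text{in }Q,\\
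&\bv=0,\qquad\partial_{\mathbf n}\mu=\partial_{\mathbf n}w=\partial_{\mathbf n}\vp=0&&\text{on }\Gamma\times(0,T).
\end{aligned}\right.
\end{equation}
We write $\vp^{\bg}_a$ for the phase field with initial datum $a$ and force $\bg$. Bag \cite{Bag} studies the problem \textbf{(CP)} of minimizing
\begin{gather}
\frac{\beta_1}2\int_Q|\bv-\bv_Q|^2+\mathcal T(a,\bg)+\frac{\beta_4}2\int_Q|\bg|^2+\kappa\int_Q|\bg|\quad\text{subject to }\|\bg\|_{L^2(Q)}\le M,\label{CP}\\
\mathcal T(a,\bg)=\frac{\beta_2}2\int_Q|\vp_a^{\bg}-\vp_Q|^2+\frac{\beta_3}2\int_\Omega|\vp_a^{\bg}(T)-\vp_T|^2,\notag
\end{gather}
for one known datum $a$ and nonnegative weights.

Throughout, $\eta$ and $\lambda$ are positive constants, $f(s)=s^3-s$, and $S(s)=-\sigma s+h(s)$ with $h$ bounded and Lipschitz. Our forces are supported in a given nonempty open set $\omega\subset\Omega$, and we impose no bound on their size. We prove the following.
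\begin{enumerate}
\item[(I)] A continuous map on a compact subset of $L^2(\Omega)$ is a small-time limit of solution operators if it preserves mass, does not increase variance, and is odd on antipodal pairs $\pm a$. The first two conditions are necessary, and so is the third when $h$ is odd (Theorem \ref{main}).
\item[(II)] Let $K$ be a compact set of $H^2$ data that contains no constants and no antipodal pairs, and let $a\mapsto\bg_a$ be a continuous family of forces. One force $\bg$ makes $\vp_a^{\bg}$ arbitrarily close to $\vp_a^{\bg_a}$ for all $a\in K$, in $L^2(Q)$ and in $L^2(\Omega)$ at time $T$ (Theorem \ref{feedback}). This covers every feedback law whose closed-loop force depends continuously on the datum.
\item[(III)] If $a$ is random and square integrable, and the laws of $a$ and $-a$ are mutually singular, then $\inf_{\bg}\mathbb E\,\mathcal T(a,\bg)=\mathbb E\inf_{\bg}\mathcal T(a,\bg)$ (Theorem \ref{value}).
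\item[(IV)] In two dimensions the solution operators are Lipschitz on $L^2$-bounded sets, uniformly in the force, and both (I) and (II) fail (Theorem \ref{planar}).
\end{enumerate}

\subsection{State of the art and novelty}
The model is due to Colli, Gilardi, Signori and Sprekels \cite{CGSS25}. First-order optimality conditions and sparsity are treated in \cite{Bag,CGSS26}. Those papers allow more general potentials and phase-dependent friction, but do not address what the force can achieve. Global approximate controllability from one known datum, by an additive scalar control, is proved in \cite{HMT} for the Cahn--Hilliard equation and in \cite{HMW} for its coupling with the Navier--Stokes equations.

For families of data under stirring, the closest result we know is that of Hu \cite{Hu}: one protocol mixes a compact family of passive scalars in $(H^1)'$. Approximation of general maps by controlled flows is known for ordinary differential equations \cite{AS22,LLS,RZ} and for neural flow operators \cite{CHT}. In \eqref{CHB} the nonlinearity is fixed, and the force can only transport $\vp$.

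Our argument has three parts. First, transport combined with sixth-order diffusion generates \emph{every} linear contraction of the mean-zero functions. Second, such a contraction can concentrate a little variance in a very small ball. There the term $3\Delta\vp^5$ dominates, because $L^2$ is supercritical in three dimensions. One mode, however small, can then switch on the damping of another. Third, these switches compute functions of the unknown datum, store them in modes of negligible size, and let them govern the evolution.

Several ingredients are borrowed. Large controls on short intervals are used as in \cite{AS05}. The exchange of cubes in Lemma \ref{rearr} follows \cite{BG}, and the duality argument there is in the spirit of \cite{GH}; see also \cite{AK}. Proposition \ref{cov} was suggested by the failure of $L^p$-contractivity for higher-order operators \cite{LM}. Turning a vector by successive projections \cite{AV}, and replacing measurement by coupling to auxiliary variables \cite{Ll}, are ideas from quantum control.

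\subsection{Organization of the paper}
Section 2 contains well-posedness and the estimates that do not depend on the force. Sections 3 and 4 construct linear and nonlinear maps and prove (I). Section 5 proves (II)--(IV). The letter $C$ denotes positive constants that may change from line to line.

\section{Notation, assumptions and preliminaries}

Set $H=L^2(\Omega)$, $V=H^1(\Omega)$, $W=\{z\in H^2(\Omega):\partial_{\mathbf n}z=0\}$ and $\MH=H^3_\times:=H\times H\times H$. Let $\mathbf V_{\rm div}$ be the space of divergence-free fields in $H^1_0$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $\|\cdot\|_p$ for the $L^p$ norm. The mean of $z$ is $\bar z$. We put $z^\circ=z-\bar z$ and call $\|z^\circ\|^2$ the variance.

Let $A=-\Delta$ with domain $W$, and let $\D=\bigcap_kD(A^k)$. The norm of $D(A^{k/2})$ is equivalent to that of $H^k(\Omega)$. The span of the first $n$ eigenfunctions of $A$ is $E_n$, with orthogonal projection $P_n$. Finally, $\U=L^2(0,T;\MH)$, and $\U_\omega$ consists of the forces that vanish outside $\omega$. We assume:
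\begin{itemize}
\item[(A1)] $\eta,\lambda>0$ and $\nu\in\R$ are constants.
\item[(A2)] $f=F'$, where $F(s)=\frac14(s^2-1)^2$.
\item[(A3)] $S(s)=-\sigma s+h(s)$, with $\sigma\in\R$ and $h$ bounded and Lipschitz.
\item[(A4)] $\omega\subset\Omega$ is open and nonempty.
\end{itemize}

Let $\B\bk\in\mathbf V_{\rm div}$ solve the Brinkman equation with right-hand side $\bk$. The operator $\B$ is self-adjoint on $\MH$ and annihilates gradients. It is bounded from $W^{j,p}$ to $W^{j+2,p}$ for $j\ge0$ and $1<p<\infty$, by Stokes regularity \cite[Section IV.6]{Ga}. By (A2), $\mu(\vp)=A^2\vp+N(\vp)$, where
\begin{equation}\label{N}
N(\vp)=A\vp^3+3\vp^2A\vp+3\vp^5+(\nu-2)A\vp+(\nu-4)\vp^3+(1-\nu)\vp .
\end{equation}
On bounded subsets of $W$, the map $N:W\to H$ is Lipschitz and $\|N(\vp)\|_V\le C\|\vp\|_{H^3}$. With $\bu(\vp)=\B(\mu(\vp)\nabla\vp)$, system \eqref{CHB} becomes
\[
\partial_t\vp+\B\bg\cdot\nabla\vp=\F(\vp):=-A\mu(\vp)-\bu(\vp)\cdot\nabla\vp+S(\vp).
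\]

\begin{lemma}
For $\vp\in D(A^2)$ and $\bz\in H^2\cap\mathbf V_{\rm div}$, with summation over repeated indices,
\begin{align}
(\mu,A\vp)&\ge\tfrac14\|\nabla A\vp\|^2-C\|\vp^\circ\|^2,\label{coerc}\\
(\mu\nabla\vp,\bz)&=\int_\Omega\partial_i\zeta_j\,(\partial_iw\,\partial_j\vp-w\,\partial_i\partial_j\vp)+\nu\int_\Omega w\,\bz\cdot\nabla\vp.\label{kort}
\end{align}
\end{lemma}
\begin{proof}
The four leading terms of $(\mu,A\vp)$ are
\[
\|\nabla A\vp\|^2+(\nabla\vp^3,\nabla A\vp)+3\|\vp A\vp\|^2+\tfrac53\|\nabla\vp^3\|^2\ge\tfrac12\|\nabla A\vp\|^2+\tfrac76\|\nabla\vp^3\|^2 .
\]
The others are absorbed by Young's inequality and interpolation. For \eqref{kort}, two integrations by parts give
\[
(Aw,\bz\cdot\nabla\vp)=\int_\Omega\partial_i\zeta_j(\partial_iw\,\partial_j\vp-w\,\partial_i\partial_j\vp)+\int_\Omega w\,\bz\cdot\nabla A\vp .
\]
The last integral and $(f'(\vp)w,\bz\cdot\nabla\vp)$ add up to $\int_\Omega w\,\bz\cdot\nabla w=0$.
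\end{proof}

Taking $\bz=\B\bk$ with $\|\bk\|\le1$ in \eqref{kort} gives
\begin{equation}\label{ubound}
\|\bu(\vp)\|\le C\big(\|w\|_V\|\nabla\vp\|_3+\|w\|\,\|\nabla^2\vp\|_3\big).
\end{equation}
Applied to a difference, the same argument gives, on bounded subsets of $W$,
\begin{equation}\label{ulip}
\|\bu(\vp_1)-\bu(\vp_2)\|\le C(1+\|\vp_2\|_{H^3})\|\vp_1-\vp_2\|_{H^3}.
\end{equation}

Well-posedness is proved in \cite{CGSS25} for a traction-free boundary, and stated in \cite{Bag} for the present one. We give the argument because we also need the Galerkin system $\vp'=Y_n(\vp,\bg)$, $\vp(0)=P_na$, where
\[
Y_n(\vp,\bg)=-A\mu_n-P_n(\bv_n\cdot\nabla\vp)+P_nS(\vp),\quad\mu_n=P_n\mu(\vp),\quad\bv_n=\B(\mu_n\nabla\vp+\bg).
\]

\begin{proposition}\label{wp}
For $a\in W$ and $\bg\in\U$, system \eqref{CHB} has a unique weak solution with
\[
\vp\in C([0,T];W)\cap L^2(0,T;H^5)\cap H^1(0,T;V').
\]
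These norms are bounded in terms of $T$, $\|a\|_W$ and $\|\bg\|_\U$. With $C$ independent of $a$ and $\bg$,
\begin{equation}\label{L2}
\frac d{dt}\|\vp^\circ\|^2+\frac12\|\nabla A\vp\|^2\le C\|\vp^\circ\|^2,\qquad\Big|\frac{d\bar\vp}{dt}\Big|\le C(1+|\bar\vp|).
\end{equation}
If $a_k\to a$ in $W$ and $\bg_k\to\bg$ in $\U$, the corresponding solutions converge to $\vp^{\bg}_a$ in $C([0,T];H)$. So do the corresponding Galerkin solutions of any orders $n_k\to\infty$.
\end{proposition}
\begin{proof}
Testing with $\vp^\circ$ and with $1$, and using \eqref{coerc}, gives \eqref{L2} for solutions and for Galerkin solutions.

\textbf{A priori estimates.} Let $\mathcal E=\frac12\|w\|^2+\nu\int_\Omega(\frac12|\nabla\vp|^2+F(\vp))$. Since $(A\vp,\vp^3)\ge0$ and $\|\vp\|$ is bounded, $\mathcal E+C$ controls $\|\vp\|_W^2+\|\vp\|_6^6$. Hence it also controls $|\bar\mu_n|\le C(1+\|\vp\|_4^2)\|w\|$. Testing with $\mu_n$ yields
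\[
\frac{d\mathcal E}{dt}+\|\nabla\mu_n\|^2+\eta\|\nabla\bv_n\|^2+\lambda\|\bv_n\|^2=(\bg,\bv_n)+(S(\vp),\mu_n).
\]
By the Poincar\'e and Gronwall inequalities, $\vp$ is bounded in $L^\infty(W)$, and $\mu_n,\bv_n$ are bounded in $L^2(H^1)$. Then $A^2\vp=\mu_n-P_nN(\vp)$ is bounded in $L^2(V)$, and $\vp'$ in $L^2(V')$. The Aubin--Lions lemma gives compactness in $C([0,T];V)\cap L^2(H^4)$, and every limit is a solution. Continuity in $W$ follows by interpolation.

\textbf{Uniqueness.} By \eqref{ulip} and $\|\nabla\vp_2\|_\infty\le C\|\vp_2\|_{H^3}$, the difference $e$ of two solutions satisfies
\[
\frac12\frac d{dt}\|e\|^2+\|\nabla Ae\|^2\le C\|e\|_{H^2}^2+C(1+\|\vp_2\|_{H^3}^2)\|e\|_{H^3}\|e\| .
\]
Since $\vp_2\in L^6(H^3)$ by interpolation, Gronwall's lemma gives $e=0$. The convergence statements follow from compactness and uniqueness.
\end{proof}

The next estimate compares a solution with a smooth function $\theta$. It uses only an $L^2$ bound on the solution, and the exponent $23/4$ is smaller than the order of the equation.

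\begin{lemma}\label{rel}
Let $\theta\in C^1([0,\tau];D(A^3))$ and $\Lambda\ge1$. Suppose that on $[0,\tau]$
\[
\|\vp\|,\|\theta\|\le R,\quad\|\nabla\theta\|_\infty\le\Lambda,\quad\|A\theta\|_\infty\le\Lambda^2,\quad\|\nabla A\theta\|\le\Lambda^3 .
\]
Put $e=\vp-\theta$ and $r=\partial_t\theta+\B\bg\cdot\nabla\theta+A^3\theta$. Then
\[
\frac d{dt}\|e\|^2+\frac12\|\nabla Ae\|^2\le C_R\big(\Lambda^{23/4}+\|r\|\big).
\]
\end{lemma}
\begin{proof}
Let $d_1=\|\nabla Ae\|$, $d_2=\|\nabla\vp^3\|$ and $\Xi=\Lambda^3+d_1+d_2$. Since $(\bv\cdot\nabla e,e)=0$,
\[
\frac12\frac d{dt}\|e\|^2+d_1^2+(N(\vp),Ae)=(S(\vp)-r-\bu(\vp)\cdot\nabla\theta,e).
\]
Interpolation gives $\|\vp\|_{H^s}+\|e\|_{H^s}\le C\Xi^{s/3}$ for $0\le s\le3$. Thus $\|\vp\|_{18}^3\le C\|\vp^3\|_V\le C\Xi$, and
\[
\|\vp^3\|\le\|\vp\|^{3/4}\|\vp\|_{18}^{9/4}\le C\Xi^{3/4},\qquad\|\vp\|_4^2\le C\Xi^{1/2}.
\]
The first three terms of \eqref{N} satisfy
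\begin{gather*}
(A\vp^3,Ae)\ge-d_1d_2,\qquad3(\vp^2A\vp,Ae)\ge-\tfrac34\|\vp A\theta\|^2\ge-C\Lambda^4,\\
3(\vp^5,Ae)=\tfrac53d_2^2-5(\vp^2\nabla\vp^3,\nabla\theta)\ge\tfrac53d_2^2-C\Lambda\Xi^{3/2}.
\end{gather*}
The other three contribute at most $C\Xi^{3/4}\Xi^{2/3}$. Next,
\[
\|w\|_V\le C\Xi,\quad\|\nabla\vp\|_3\le C\Xi^{1/2},\quad\|w\|\le C\Xi^{3/4},\quad\|\nabla^2\vp\|_3\le C\Xi^{5/6},
\]
so \eqref{ubound} gives $\|\bu(\vp)\|\le C\Xi^{19/12}$. Altogether,
\[
\frac12\frac d{dt}\|e\|^2+\frac12d_1^2+d_2^2\le C\Lambda\Xi^{19/12}+C\|r\|.
\]
By Young's inequality, $C\Lambda\Xi^{19/12}\le\frac14(d_1^2+d_2^2)+C\Lambda^{24/5}+C\Lambda^{23/4}$.
\end{proof}

\begin{definition}
Let $K\subset H$ be compact and $t\ge0$. A map $\Psi\in C(K;H)$ is \emph{$t$-realizable} if for every $\ep>0$ there are $\delta>0$, $\tau\in[0,t+\ep)$ and $\bg\in L^2(0,\tau;\MH)$, vanishing outside $\omega$, such that
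\[
\|\vp_b^{\bg}(\tau)-\Psi(a)\|<\ep\quad\text{for all }a\in K\text{ and }b\in W\text{ with }\|b-a\|<\delta .
\]
It is \emph{realizable} if it is $0$-realizable. For a map on a noncompact set, these terms refer to all its restrictions to compact subsets.
\end{definition}

Two consequences of the definition will be used repeatedly. A composition of a $t_1$-realizable map and a $t_2$-realizable map is $(t_1+t_2)$-realizable. A uniform limit of $t_j$-realizable maps with $t_j\to0$ is realizable.

\section{Realization of linear maps}

For tuples $a,b\in L^2(\Omega;\R^n)$ we write $a\go b$ if, for all $R,\ep>0$, there are $\tau\in[0,\ep)$ and a force supported in $\omega$ such that
\begin{equation}\label{go}
\|\vp_c^{\bg}(\tau)-\xi\cdot b\|\le\|c-\xi\cdot a\|+\ep\quad\text{for all }\xi\in\R^n,\ c\in W\text{ with }|\xi|,\|c\|\le R .
\end{equation}
This relation is reflexive and closed under $L^2$ limits in both arguments. By \eqref{L2} it is transitive. The \emph{law} of $a$ is the image of $dx/|\Omega|$ under $a$.

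\subsection{Rearrangements}
\begin{lemma}\label{rearr}
If $a$ and $b$ have the same law, then $a\go b$.
\end{lemma}
\begin{proof}
\textbf{Fast stirring.} Let $\mathcal V=\{\B\bk:\bk\in C_c^\infty(\omega;\R^3)\}$, and let $\mathcal G$ be the group generated by the flows of these fields. Note that $\mathcal V$ contains all divergence-free test fields in $\omega$.

Let $\Phi_s$ be the flow of $\B\bk$, and let $a$ be smooth and compactly supported. Apply Lemma \ref{rel} on $[0,\tau]$ with $\bg=\bk/\tau$ and $\theta=\xi\cdot a\circ\Phi_{-t/\tau}$. Both $\Lambda$ and $r=A^3\theta$ are bounded independently of $\tau$, so $\|e(\tau)\|^2\le\|e(0)\|^2+C\tau$. By closedness and transitivity, $a\go a\circ\Phi$ for every tuple $a$ and every $\Phi\in\mathcal G$.

\textbf{The group $\mathcal G$ is transitive on $\Omega$.} Fix $x\in\Omega$, and let $p\in\R^3$ be orthogonal to the values at $x$ of all fields in $\mathcal V$. The functional $\bk\mapsto p\cdot(\B\bk)(x)$ is represented by some $\boldsymbol U\in\MH$, which is divergence free and vanishes in $\omega$. Take $\bk=(\lambda-\eta\Delta)\operatorname{curl}\operatorname{curl}\bz$ with $\bz\in C_c^\infty(\Omega\setminus\{x\};\R^3)$. This shows that $\Delta(\lambda-\eta\Delta)\boldsymbol U=0$ in the connected set $\Omega\setminus\{x\}$. So $\boldsymbol U$ is analytic there, and therefore zero.

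Thus $p$ is orthogonal to the value at $x$ of every divergence-free test field in $\Omega$, and $p=0$. The fields of $\mathcal V$ therefore span $\R^3$ at every point. The orbits of $\mathcal G$ are then open, so there is only one.

\textbf{Flows of curls.} The sets $\Phi(\omega)$, $\Phi\in\mathcal G$, cover $\Omega$. The flow of a divergence-free test field in $\Phi(\omega)$ belongs to $\mathcal G$, by conjugation. By a partition of unity, $\operatorname{curl}\bz$ is a finite sum of such fields whenever $\bz\in C_c^\infty(\Omega;\R^3)$. Trotter's formula and closedness give $a\go a\circ\Phi$ for its flow $\Phi$.

\textbf{Exchange of cubes.} In suitable coordinates, two adjacent cubes in $\Omega$ form the box $(-2d,2d)\times(-d,d)^2$. The function $q=((x_1/2d)^{2j}+(x_2/d)^{2j})^{1/j}$ is even and homogeneous of degree two. So all orbits of its planar Hamiltonian flow have the same period, and the half-period map is minus the identity.

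Take $\bz=(0,0,\chi(q)\vartheta(x_3))$. Here $\chi$ is constant near $0$, vanishes near $[1,\infty)$, and has slope one on $[1/j,1-1/j]$. The function $\vartheta\in C_c^\infty(-d,d)$ equals one for $|x_3|\le d(1-1/j)$. As $j\to\infty$, the half-period flow of $\operatorname{curl}\bz$ converges in measure to the half-turn of the box. Hence, if $a$ is constant on each of the two cubes, its two values can be exchanged.

Such exchanges generate all permutations of a face-connected family of grid cubes, and such families exhaust $\Omega$. Two tuples with the same law are $L^2$ limits of step functions that differ by a permutation of cubes. Indeed, compose both tuples with the same finite-valued map, and approximate corresponding level sets by equal numbers of cubes. Closedness completes the proof.
\end{proof}

Thus $\go$ is a relation between probability measures on $\R^n$ with finite second moment. It is closed in the Wasserstein distance $W_2$, since $W_2$-convergent laws can be represented by $L^2$-convergent tuples.

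\subsection{Changing the law}
Let $\TT=\R/\mathbb Z$. For $U\in C^\infty(\TT;\R^n)$ and $0\le\chi\in C_c^\infty(\R^n)$, set
\[
U_s=e^{s\partial_y^6}U,\qquad\chi_U(z)=\int_\TT\chi(z-U(y))\,dy .
\]

\begin{lemma}\label{diff}
Let $\rho\ge\chi_U$ be a probability density with finite second moment. Then $\rho\go\rho+\chi_{U_s}-\chi_U$ for every $s>0$.
\end{lemma}
\begin{proof}
We claim that $\operatorname{law}(\Theta)\go\operatorname{law}(e^{s\partial_y^6}\Theta)$ for every $\Theta\in L^2(\Omega\times\TT;\R^n)$. By closedness we may take $\Theta$ smooth and compactly supported. Apply Lemma \ref{rel} with $\bg=0$ and
\[
\theta(x,t)=\xi\cdot\big(e^{t\ell^{-6}\partial_y^6}\Theta\big)(x,x_1/\ell),\qquad0\le t\le s\ell^6 .
\]
Here $\Lambda=C/\ell$ and $\|r\|\le C\ell^{-5}$, so $\|e\|^2$ increases by at most $C\ell^{1/4}$. As $\ell\to0$, the laws of the initial and final tuples converge in $W_2$ to those of $\Theta$ and $e^{s\partial_y^6}\Theta$. Placing this free evolution between two rearrangements proves the claim.

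Now take $\Theta(x,y)=a(x)+\mathbf 1_D(x)U(y)$, where $|D|=|\Omega|\int\chi$, and where $a$ is distributed according to $\chi$ on $D$ and according to $\rho-\chi_U$ on $\Omega\setminus D$.
\end{proof}

\begin{proposition}\label{cov}
Let $a,b$ be bounded tuples with the same mean. If $\operatorname{Cov}(b)\le\operatorname{Cov}(a)$ as symmetric matrices, then $a\go b$.
\end{proposition}
\begin{proof}
\textbf{A cone of admissible changes.} Let $\mathcal P_+$ be the set of continuous, strictly positive probability densities with finite second moment. Let $\mathcal C$ consist of those $k\in C_c(\R^n)$ with $\int k=0$ for which $\rho\go\rho+tk$ whenever $t>0$ and $\rho,\rho+tk\in\mathcal P_+$.

The set $\mathcal C$ is stable under positive multiples, and under uniform limits with supports in a fixed ball. The densities on a segment in $\mathcal P_+$ are bounded below by a positive constant on each ball. We may therefore traverse such a segment in many small steps. Alternating two kinds of steps shows that $\mathcal C$ is stable under sums. Applying Lemma \ref{diff} with small multiples of $\chi$ shows that $\chi_{U_s}-\chi_U\in\mathcal C$. Dividing by $s$ and letting $s\to0$, we obtain
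\begin{equation}\label{gen}
-\int_\TT\nabla\chi(\cdot-U(y))\cdot U^{(6)}(y)\,dy\in\mathcal C .
\end{equation}

\textbf{Splines.} For small $d>0$ and $v\in\R^4$, let $U\in H^3(\TT)$ minimize $\int_\TT|U'''|^2$ subject to $U(jd)=v_j$ for $0\le j\le3$. The minimum is $v\cdot G_dv$ for a symmetric matrix $G_d\ge0$, and the Euler--Lagrange equation is
\[
-U^{(6)}=\sum_j(G_dv)_j\,\delta_{jd}.
\]
Let $c=(1,-3,3,-1)$. We need three bounds.
\begin{itemize}
\item Interpolation by rescaled bumps gives $v\cdot G_dv\le Cd^{-5}|v|^2$.
\item If $c\cdot v=0$, then $v_j=p(j)$ for a quadratic polynomial $p$. The product of $p(y/d)$ with a fixed cutoff gives $v\cdot G_dv\le Cd^{-4}|v|^2$.
\item For every $v$, $|c\cdot v|=\big|\int_{[0,d]^3}U'''(y_1+y_2+y_3)\,dy\big|\le d^{5/2}(v\cdot G_dv)^{1/2}$.
\end{itemize}
Hence $d^5G_d\to\gamma\,c\otimes c$ along a sequence $d\to0$, for some $\gamma>0$.

Given $v_0,\dots,v_3\in\R^n$, form the spline componentwise, mollify it and insert it in \eqref{gen}. Remove the mollification, multiply by $d^5$ and let $d\to0$. The result is
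\begin{equation}\label{four}
\Big(\sum_ic_iv_i\Big)\cdot\sum_jc_j\nabla\chi(\cdot-v_j)\in\mathcal C .
\end{equation}

\textbf{Derivatives.} Let $p,q\in\R^n$. Take $v=(sq,0,0,0)$ in \eqref{four}, divide by $s^2$ and let $s\to0$. This gives $-\partial_q^2\chi\in\mathcal C$. Next take $v=(3sq+tp,sq,0,0)$, divide by $t$ and let $t\downarrow0$. This gives
\[
\partial_p\big[\chi(\cdot-3sq)-3\chi(\cdot-sq)+2\chi\big]\in\mathcal C .
\]
Dividing by $3s^2$ and letting $s\to0$, we get $\partial_p\partial_q^2\chi\in\mathcal C$. The sign of $p$ is arbitrary, and every test function is a difference of nonnegative ones. By polarization, $\mathcal C$ contains all third derivatives of test functions.

\textbf{Conclusion.} Let $\rho_0,\rho_1$ be the laws of $a,b$, convolved with the same mollifier. Then $k=\rho_1-\rho_0$ has vanishing moments of orders zero and one, and $\int z\otimes z\,k=-2\sum_iq_i\otimes q_i$ for some vectors $q_i$. If $\int\chi=1$, all moments of $k+\sum_i\partial_{q_i}^2\chi$ up to order two vanish. Such a test function is a finite sum of third derivatives of test functions. Hence $k\in\mathcal C$.

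For a Gaussian density $\rho_*$ and $0<t<1$, it follows that $(1-t)\rho_0+t\rho_*\go(1-t)\rho_1+t\rho_*$. Let $t\to0$ and remove the mollification.
\end{proof}

\begin{theorem}\label{linear}
Assume \textup{(A1)--(A4)}. For every linear contraction $L$ of $\{a\in H:\bar a=0\}$, the map $\widehat La=\bar a+La^\circ$ is realizable on $H$.
\end{theorem}
\begin{proof}
Apply Proposition \ref{cov} to the eigenbasis of $E_n$ and its image under $P_n\widehat L$. By \eqref{go}, one force gives
\[
\|\vp_b^{\bg}(\tau)-P_n\widehat LP_na\|\le\|b-P_na\|+\ep
\]
for all $a\in H$ and $b\in W$ in a given ball of $H$. Finally, $P_n$ tends to the identity uniformly on compact sets.
\end{proof}

From now on, $(m,\xi)\in\R\times\R^n$ stands for $m+\sum_i\xi_ie_i$, where the $e_i\in\D$ are orthonormal and have mean zero. By Theorem \ref{linear}, realizability of a map between such spaces does not depend on the choice of the $e_i$. We may also rotate $\xi$, append zero coordinates and delete coordinates.

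\section{Realization of nonlinear maps}

\subsection{Following an ordinary differential equation}
Let $E\subset\D$ be a finite-dimensional space containing the constants, with orthogonal projection $P_E$. Define $\F_E(\vp)\in E$ by
\[
(\F_E(\vp),z)=-(A\vp,A^2z)-(N(\vp),Az)+(\vp\,\bu(\vp),\nabla z)+(S(\vp),z),\qquad z\in E .
\]
Solutions with $\bg=0$ satisfy $(P_E\vp)'=\F_E(\vp)$. By \eqref{ulip}, $\F_E$ is Lipschitz for the $H^3$ norm on $H^3$-bounded sets. By \eqref{coerc}, its flow on $E$ exists for all positive times.

\begin{lemma}\label{step}
Let $z$ belong to a bounded subset of $E$, let $0<\tau<1$, and let $b\in W$ satisfy $\|b-z\|\le\tau^2$. Then $\vp=\vp_b^{0}$ satisfies
\[
\sup_{t\le\tau}\|\vp(t)-z\|\le C\tau^{1/2},\quad\|\vp(\tau)\|_W\le C,\quad\|P_E\vp(\tau)-z-\tau\F_E(z)\|\le C\tau^{7/6},
\]
with $C$ independent of $z$, $b$ and $\tau$.
\end{lemma}
\begin{proof}
Lemma \ref{rel} with $\theta\equiv z$ gives $\|e(t)\|^2+\int_0^t\|\nabla Ae\|^2\le C(\tau^4+t)$. This proves the first bound. It also provides $t_0\le\tau^4$ with $\|\vp(t_0)\|_{H^3}\le C$ and $\|e(t_0)\|\le C\tau^2$.

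On $(t_0,\tau)$, Proposition \ref{wp} bounds $\vp$ in $L^\infty(W)\cap L^2(H^5)$, which proves the second bound. By interpolation, $\vp$ is bounded in $L^6(H^3)\cap L^3(H^4)$. So $N(\vp)$ is bounded in $L^6(V)$. Since $\|\bu\|_V\le C\|\mu\|\|\nabla\vp\|_3$, the term $\bu\cdot\nabla\vp$ is bounded in $L^3(H)$. Duhamel's formula for $e^{-tA^3}$ and H\"older's inequality give
\begin{align*}
\|e(t)\|_{H^3}&\le\frac{C\tau^2}{(t-t_0)^{1/2}}+C\int_{t_0}^t\Big(\frac{\|N(\vp)\|_V}{(t-s)^{2/3}}+\frac{1+\|\bu\cdot\nabla\vp\|}{(t-s)^{1/2}}\Big)ds
\le\frac{C\tau^2}{(t-t_0)^{1/2}}+C\tau^{1/6}.
\end{align*}
Integrating $(P_E\vp)'=\F_E(\vp)$ over $(t_0,\tau)$ proves the third bound.
\end{proof}

\begin{lemma}\label{split}
Let $O\subset E$ be open, let $X:[0,T]\times O\to E$ be locally Lipschitz, and let $K_0\subset O$ be compact. Suppose that the solutions $z(t;z_0)$ of $z'=X(t,z)$, $z_0\in K_0$, exist on $[0,T]$. Let $O_1\subset O$ be a compact neighborhood of their union. Assume that, for all small $\tau>0$ and all $t$, the map
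\[
J_{t,\tau}(z)=z+\tau\big(X(t,z)-\F_E(z)\big)
\]
is realizable on $O_1$. Then for every $\ep>0$ there are $\delta>0$, a compact set $I\subset(0,T)$ with $|I|<\ep$, and $\bg\in\U_\omega$ vanishing for $t\notin I$, such that
\[
\|\vp_b^{\bg}(t)-z(t;z_0)\|<\ep\quad\text{for }t\in[0,T]\setminus I,\ z_0\in K_0,\ b\in W,\ \|b-z_0\|<\delta .
\]
In particular, the time-$t$ flow of $\F_E$ is $t$-realizable.
\end{lemma}
\begin{proof}
Let $\tau=T/n$ and $\delta=\tau^2$. For $k=0,\dots,n-2$, perform the following cycle. First apply no force for time $\tau$. Then realize $J_{k\tau,\tau}\circ P_E$, with accuracy $\tau^2$ and in time less than $\tau/n$, on the set $\{a:\|a\|_W\le C,\ P_Ea\in O_1\}$. This set is compact in $H$, and $C$ is the constant of Lemma \ref{step} for $O_1$. After the last cycle, apply no force until time $T$. This final period has length in $(0,\tau]$.

Suppose that cycle $k$ starts within $\tau^2$ of a point $z_k$ near $z(k\tau;z_0)$. By Lemma \ref{step}, it ends within $\tau^2$ of a point
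\[
z_{k+1}=z_k+\tau X(k\tau,z_k)+O(\tau^{7/6}).
\]
The discrete Gronwall lemma gives $\|z_k-z(k\tau;z_0)\|\le C\tau^{1/6}$. For large $n$ this keeps all the points involved inside $O_1$, so the induction continues. During each unforced period the state is within $C\tau^{1/2}$ of the current $z_k$, and the forced periods have total length less than $\tau$. For the last assertion take $X=\F_E$, so that $J_{t,\tau}$ is the identity.
\end{proof}

\subsection{One mode can switch the damping of another}
\begin{lemma}\label{gate}
For finitely many vectors $p_j,q_j\in\R^n$ and any $s\ge0$, the time-$s$ flow of
\begin{equation}\label{gateq}
m'=0,\qquad\xi'=-\sum_j(p_j\cdot\xi)^4(q_j\cdot\xi)\,q_j
\end{equation}
is realizable.
\end{lemma}
\begin{proof}
By Trotter's formula it suffices to treat one pair $p,q$. Assume that $0\in\Omega$. Let $U,Z\in C_c^\infty(\R^3;\R^n)$ be radial with zero integral. Take $Z$ with orthonormal components, supported away from $0$ in a ball of $\Omega$ centered at $0$. Put
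\[
\varrho=\ell^{-5/4},\qquad U_\ell=\varrho\,U(\cdot/\ell).
\]
As $\ell\to0$, we have $\varrho\ell\to\infty$, while the Gram matrix $G_\ell$ of $U_\ell$ is $O(\varrho^2\ell^3)=O(\ell^{1/2})$. This is where dimension three is needed.

For small $\ell$, the components of $U_\ell+(\mathrm{Id}-G_\ell)^{1/2}Z$ are orthonormal. Let $E$ be spanned by them and the constants. Every $\vp\in E$ is radial in the ball and constant outside it. Hence $\mu\nabla\vp$ is a gradient and $\bu(\vp)=0$. Changing variables, we find, locally uniformly in $(m,\xi)$,
\begin{equation}\label{field}
\F_E(m,\xi)=\Big(0,\ \varrho\ell\int_{\R^3}\mu_\ell[m+\varrho\,\xi\cdot U]\,\Delta U\Big)+O(1),
\end{equation}
where
\begin{equation}\label{muell}
\mu_\ell[\psi]=3\psi^5+(\nu-4)\psi^3+(1-\nu)\psi-\ell^{-2}\big(\Delta\psi^3+3\psi^2\Delta\psi+(\nu-2)\Delta\psi\big)+\ell^{-4}\Delta^2\psi .
\end{equation}
Since $\varrho\ell\to\infty$, the field $\F_E/(\varrho^6\ell)$ converges locally uniformly to $(0,X_U)$, with
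\[
X_U(\xi)=-15\sum_{k=1}^3\int_{\R^3}(\xi\cdot U)^4(\xi\cdot\partial_kU)\,\partial_kU .
\]
The flow of $X_U$ does not increase $|\xi|$. The time-$s$ flow of $(0,X_U)$ is thus a locally uniform limit of $s/(\varrho^6\ell)$-realizable maps, so it is realizable.

Now take $U=\alpha p+\beta_jq$, with scalar radial test functions $\alpha,\beta_j$ of zero integral. Choose them so that $\alpha=1$ near the supports of the $\beta_j$, $\|\beta_j\|_\infty\to0$ and $\|\nabla\beta_j\|\to\infty$. For instance, $\beta_j=j^{-5/2}\Delta(\vartheta(|x|)\sin j|x|)$ works for a bump $\vartheta$ supported away from zero. Then $X_U/(15\|\nabla\beta_j\|^2)$ converges locally uniformly to $-(p\cdot\xi)^4(q\cdot\xi)q$.
\end{proof}

\subsection{Recording functions of the datum}
Fix a closed ball $K\subset\R\times\R^n$ centered at the origin. We say that a tuple $(r_1,\dots,r_J)$ in $C(K)$ \emph{can be recorded} if, for every $\ep>0$, there are gains $\gamma_j>0$ and an $\ep$-realizable map
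\[
K\ni(m,\xi)\mapsto(\tilde m,\tilde\xi,y)\in\R\times\R^n\times\R^J
\]
such that, on $K$,
\[
|\tilde m-m|+|\tilde\xi-\xi|+|y|<\ep,\qquad|\gamma_jy_j-r_j|<\ep .
\]
The words odd and even refer to the reflection $(m,\xi)\mapsto(-m,-\xi)$.

\begin{lemma}\label{record}
Every finite tuple of odd continuous functions that vanish near $\{\xi=0\}$ can be recorded.
\end{lemma}
\begin{proof}
The empty tuple can be recorded, and the property survives deletion of entries and uniform limits. We show that three kinds of entries can be appended.

In each case we start from a sufficiently accurate record and add a zero coordinate $y_*$, with unit vector $e_*$. We then apply a $2s$-realizable map that tends to the identity as $s\to0$. Since $s$ is chosen after the old gains, the old entries remain accurate.

\textbf{The function $\xi_i$, or a linear combination of the $r_j$.} Rotate by the angle $s$ in the plane spanned by $e_*$ and a unit vector $q$ of the old coordinates. Then $y_*=(\sin s)\,q\cdot(\tilde\xi,y)$.

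\textbf{The function $r_j^5$.} Let $p$ be the unit vector of $y_j$, and let $q=p-e_*$. Running \eqref{gateq} for time $s$ gives $y_*=sy_j^5+O(s^2)$.

\textbf{The function $m\xi_i^4$.} Let $p$ be the unit vector of $\xi_i$. Let $\alpha\ne0$ be a radial test function with zero integral, and set $U^\pm=\pm\alpha p+\Delta(\alpha^4)e_*$. Run the two corresponding fields \eqref{field} in succession, each for time $s$. By \eqref{muell}, for bounded $m$ and $t$,
\[
\mu_\ell[m+\varrho t\alpha]+\mu_\ell[m-\varrho t\alpha]=30\,m\varrho^4t^4\alpha^4+O(\varrho^2\ell^{-2}).
\]
Therefore
\[
y_*=s\varrho^5\ell\,\big(30\|\Delta(\alpha^4)\|^2\,\tilde m\tilde\xi_i^4+o(1)\big)+O_\ell(s^2),
\]
where $o(1)$ refers to $\ell\to0$. Choose first $\ell$ and then $s$.

\textbf{Density.} Let $\mathcal R$ be the smallest vector space that contains all $\xi_i$ and $m\xi_i^4$ and is stable under fifth powers. Every finite tuple in its closure can be recorded. By polarization, $\mathcal R$ contains all products of five of its elements. So the algebra $\mathcal A$ generated by products of four elements satisfies $\mathcal A\mathcal R\subset\mathcal R$.

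On $K'=K\setminus\{\xi=0\}$, the vector $(\xi_i,m\xi_i^4)_i$ is odd, injective and nonzero. Its fourth tensor power determines it up to sign. Hence $\mathcal A$ separates the points of $K'/\pm$ and vanishes at none of them. By the Stone--Weierstrass theorem, $\mathcal A$ is dense among the even continuous functions that vanish on $\{\xi=0\}$. Finally, a function $r$ as in the statement equals $\sum_i(r\xi_i/|\xi|^2)\,\xi_i$, and the coefficients are even.
\end{proof}

\subsection{The realizable maps}
\begin{theorem}\label{main}
Assume \textup{(A1)--(A4)} and $\Omega\subset\R^3$. Let $K\subset H$ be compact and $\Psi\in C(K;H)$. Suppose that for every $a\in K$
\[
\textup{(i) }\overline{\Psi(a)}=\bar a,\qquad\textup{(ii) }\|\Psi(a)^\circ\|\le\|a^\circ\|,\qquad\textup{(iii) }\Psi(-a)=-\Psi(a)\text{ if }-a\in K .
\]
Then $\Psi$ is realizable. Conversely, every realizable map satisfies \textup{(i)} and \textup{(ii)}, and it satisfies \textup{(iii)} if $h$ is odd.
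\end{theorem}
\begin{proof}
\textbf{Necessity.} Conditions (i) and (ii) follow from \eqref{L2}. If $h$ is odd, then $\vp_{-b}^{\bg}=-\vp_b^{\bg}$, which gives (iii).

\textbf{Reduction to finite dimensions.} We may replace $\Psi$ by $P_k\Psi$ with $k$ large. By (iii), $\psi=\Psi^\circ$ has an odd continuous extension to $K\cup(-K)$. Extend it to $H$ by Tietze's theorem and take the odd part. Then project $\psi(a)$ onto the ball of radius $\|a^\circ\|$. None of this changes $\psi$ on $K$, and $\psi\circ P_l\to\psi$ uniformly on $K$.

By Theorem \ref{linear}, it is therefore enough to realize $(m,\xi)\mapsto(m,\psi(m,\xi))$ on a centered ball $K\subset\R\times\R^n$, where $\psi:K\to\R^n$ is odd and continuous and $|\psi|\le|\xi|$.

\textbf{Damping that depends on the datum.} Let $B_1,\dots,B_k$ be even continuous functions on $K$, vanishing near $\{\xi=0\}$, whose values are nonnegative symmetric $3n\times3n$ matrices. We claim that
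\begin{equation}\label{damp}
(m,\xi)\mapsto\big(m,\ e^{-B_k(m,\xi)}\cdots e^{-B_1(m,\xi)}(\xi,0,0)\big)
\end{equation}
is realizable.

Cover the support of $B_l$ by sets $D_j\cup(-D_j)$, where $D_j$ is a small ball away from $\{\xi=0\}$ and disjoint from $-D_j$. Take a subordinate even partition of unity $\chi_j$. Then $\chi_j=r_j^4$, where $r_j=\pm\chi_j^{1/4}$ on $\pm D_j$ is odd and continuous. Freeze and diagonalize $B_l$ on each ball. This approximates $B_l$ uniformly by a finite sum $\sum_jr_j^4\,q_j\otimes q_j$.

Use Lemma \ref{record} to record all the $r_j$ that occur, and enlarge $\tilde\xi$ to $x=(\tilde\xi,0,0)$. For $l=1,\dots,k$ in turn, run for unit time the system
\[
m'=0,\qquad y'=0,\qquad x'=-\sum_j(\gamma_jy_j)^4(q_j\cdot x)\,q_j ,
\]
with the sum belonging to $B_l$. It has the form \eqref{gateq}. Then delete $y$. As the approximations improve, the resulting maps converge uniformly to \eqref{damp}, and their realization times tend to zero.

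\textbf{Turning the state without loss.} For $\xi\ne0$ define
\[
u=\frac{(\xi,0,0)}{|\xi|},\qquad u'=\frac1{|\xi|}\Big(0,\ \psi,\ \sqrt{|\xi|^2-|\psi|^2}\,\frac\xi{|\xi|}\Big),\qquad u_l=u\cos\frac{l\pi}{2k}+u'\sin\frac{l\pi}{2k}.
\]
The vectors $u,u'$ are orthonormal, odd and continuous. Let $\vartheta\ge0$ be continuous, zero on $[0,\ep/2]$ and one on $[\ep,\infty)$. Use \eqref{damp} with
\[
B_l=s\,\vartheta(|\xi|)(\mathrm{Id}-u_l\otimes u_l).
\]
On $\{|\xi|\ge\ep\}$, the vector in \eqref{damp} converges uniformly, as $s\to\infty$, to $\cos^k(\pi/2k)\,|\xi|u'$. Its middle block is $\cos^k(\pi/2k)\,\psi$, which tends to $\psi$ as $k\to\infty$. On $\{|\xi|\le\ep\}$, both the middle block and $\psi$ have norm at most $\ep$. Deleting the other two blocks completes the proof.
\end{proof}

\begin{remark}
Closed balls of $W$ are compact in $H$. For example, one force performs the phase inversion $a\mapsto2\bar a-a$ on such a ball, to any prescribed $L^2$ accuracy and in arbitrarily short time.
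\end{remark}

\section{The optimal control problem with unknown initial datum}

\subsection{One force reproduces a family of forces}
\begin{theorem}\label{feedback}
Assume \textup{(A1)--(A4)} and $\Omega\subset\R^3$. Let $K\subset W$ be a compact set that contains no constant function and satisfies $K\cap(-K)=\emptyset$. Let $a\mapsto\bg_a$ be continuous from $K$ to $\U$. For every $\ep>0$ there are a set $I\subset[0,T)$ with $|I|<\ep$ and one force $\bg\in\U_\omega$, vanishing for $t\notin I$, such that
\[
\|\vp_a^{\bg}(t)-\vp_a^{\bg_a}(t)\|<\ep\qquad\text{for all }a\in K\text{ and }t\in[0,T]\setminus I .
\]
In particular, the difference can be made arbitrarily small at time $T$ and in $L^2(Q)$, uniformly on $K$.
\end{theorem}
\begin{proof}
We can approximate $\bg_a$ uniformly by $\sum_{j=1}^J\chi_j(a)\bg_j$, where $\chi=(\chi_j)$ is a continuous partition of unity on $K$ and $\bg_j\in C^1([0,T];\MH)$. By Proposition \ref{wp} and compactness, it suffices to follow the Galerkin solutions with these forces, for one large $n$. Choose $R$ so that their norms stay below $R-1$.

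\textbf{An autonomous label.} Let $E=E_{n+J}$. Write its elements as $z=\phi+y$, with $\phi\in E_n$ and $y\in E_n^\perp\cap E\simeq\R^J$. On $O=\{\|z\|<R,\ \sum_jy_j>0\}$ define
\[
X(t,z)=\overline{S(z)}+Y_n\Big(\phi,\frac{\sum_jy_j\bg_j(t)}{\sum_jy_j}\Big)^{\!\circ}-\delta\phi^\circ-\Lambda y .
\]
Here $\delta>0$ is small and $\Lambda$ will be large. The fields $X$ and $\F_E$ have the same mean.

Transport does not change the variance, so $(Y_n(\phi,\bg),\phi^\circ)=(\F_E(\phi),\phi^\circ)$ for every $\bg$. The map $\F_E^\circ$ is Lipschitz on the ball of radius $R$ and vanishes on constants. Hence
\[
|(\F_E(z),z^\circ)-(\F_E(\phi),\phi^\circ)|\le C_1|y|(\|\phi^\circ\|+|y|).
\]
With $\Lambda=C_1+C_1^2/(2\delta)+\delta$ we obtain
\[
(X(t,z)-\F_E(z),z^\circ)\le-\tfrac\delta2\|z^\circ\|^2 .
\]
A compact subset of $O$ contains no constants and no antipodal pairs. On such a set, the maps $J_{t,\tau}$ of Lemma \ref{split} therefore satisfy (i)--(iii) for all small $\tau$. By Theorem \ref{main} they are realizable.

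\textbf{Writing the label.} Put
\[
z_0(a)=\bar a+(1-\delta)P_na^\circ+\gamma\chi(a),
\]
where $\gamma\chi(a)$ is the $y$-component. Since $\min_K\|a^\circ\|>0$, Theorem \ref{main} shows that $z_0$ is realizable on $K$ for small $\gamma>0$.

The trajectory of $X$ from $z_0(a)$ has $y(t)=\gamma e^{-\Lambda t}\chi(a)$. The force appearing in $X$ is thus exactly $\sum_j\chi_j(a)\bg_j$. So $\phi$ solves the desired Galerkin problem up to errors $O(\delta+\gamma)$ in the equation and in the datum. For small $\delta$ and $\gamma$, the trajectory stays in $O$ and is uniformly close to the Galerkin solution.

Now apply Lemma \ref{split} with $K_0=z_0(K)$. Precede its force by a realization of $z_0$ that meets the required initial tolerance. This realization can be made so short that the time shift is negligible and $T$ still lies in the last unforced period. The $L^2(Q)$ statement follows because \eqref{L2} bounds all states on $I$.
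\end{proof}

\subsection{The value of knowing the datum}
Let $\mathbb P$ be a Borel probability measure on $W$. The targets $\vp_Q\in L^2(Q)$ and $\vp_T\in H$ may be fixed, or they may be Borel functions of $a$.

\begin{theorem}\label{value}
Assume \textup{(A1)--(A4)} and $\Omega\subset\R^3$. Suppose that
\[
\mathcal M(a)=1+\|a\|^2+\|\vp_Q\|_{L^2(Q)}^2+\|\vp_T\|^2
\]
is $\mathbb P$-integrable. Suppose also that $\mathbb P$ is singular to its image under $a\mapsto-a$, as is the case if $\bar a>0$ almost surely. Then
\begin{equation}\label{inter}
\inf_{\bg\in\U_\omega}\int\mathcal T(a,\bg)\,d\mathbb P(a)=\int\inf_{\bg\in\U}\mathcal T(a,\bg)\,d\mathbb P(a).
\end{equation}
Consequently, for $\beta_1=0$, the infimum over $\bg\in\U_\omega$, $\|\bg\|_\U\le M$, of the expected cost \eqref{CP} converges to the right-hand side of \eqref{inter} as $\beta_4,\kappa\to0$ and $M\to\infty$.
\end{theorem}
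\begin{proof}
Only the inequality $\le$ requires proof. By \eqref{L2}, $\mathcal T(a,\bg)\le C\mathcal M(a)$ for all $\bg$. Let $(\bg_j)$ be dense in $\U$. Since $\mathcal T$ is continuous in $\bg$, the inner infimum is a Borel function of $a$. So is the first index $j(a)$ for which $\mathcal T(a,\bg_j)$ is within $\ep$ of that infimum.

By singularity, there is a Borel set $D$ of full measure with $D\cap(-D)=\emptyset$. A constant datum remains constant in space, so its cost does not depend on the force. By inner regularity, choose finitely many compact sets
\[
K_j\subset\{a\in D:\ a^\circ\ne0,\ j(a)=j\}
\]
such that the integral of $\mathcal M$ over the nonconstant data outside $K=\bigcup_jK_j$ is less than $\ep$.

The family defined by $\bg_a=\bg_j$ on $K_j$ is continuous on $K$. Theorem \ref{feedback} gives $\bg\in\U_\omega$ with $|\mathcal T(a,\bg)-\mathcal T(a,\bg_a)|\le\ep\mathcal M(a)$ on $K$. Its expected cost exceeds the right-hand side of \eqref{inter} by at most $C\ep$. For the last assertion, note that any fixed force is admissible for large $M$, and that its penalty terms tend to zero.
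\end{proof}

\subsection{The two-dimensional case}
Proposition \ref{wp} and identity \eqref{kort} hold in a smooth bounded planar domain, with the same proofs.

\begin{theorem}\label{planar}
Assume \textup{(A1)--(A4)} and $\Omega\subset\R^2$. For all $R,T>0$ there is $C$ such that
\[
\|\vp_a^{\bg}(t)-\vp_b^{\bg}(t)\|\le C\|a-b\|
\]
for every $\bg\in\U$, $t\le T$ and $a,b\in W$ with $\|a\|,\|b\|\le R$. Consequently, Theorems \ref{main} and \ref{feedback} are false in two dimensions.
\end{theorem}
\begin{proof}
Call the two solutions $\vp_1,\vp_2$. Put $e=\vp_1-\vp_2$ and $Y=1+\|\vp_1\|_{H^3}+\|\vp_2\|_{H^3}$. By \eqref{L2}, the norms $\|\vp_i\|$ and the integral $\int_0^TY^2$ are bounded independently of $\bg$. With $\bz=\B(e\nabla\vp_2)$,
\begin{equation}\label{2d}
\frac12\frac d{dt}\|e\|^2+\|\nabla Ae\|^2\le C\|e\|^2+\|N(\vp_1)-N(\vp_2)\|\|Ae\|+|(\mu_1\nabla\vp_1-\mu_2\nabla\vp_2,\bz)| .
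\end{equation}
We use the planar Gagliardo--Nirenberg inequality
\[
\|D^jz\|_p\le C\|z\|^{1-\vartheta}\|z\|_{H^3}^\vartheta,\qquad3\vartheta=j+1-2/p,
\]
for $j\le2$ and $2\le p<\infty$, and for $(j,p)=(3,2)$. Give the monomial $D^{j_1}z_1\cdots D^{j_k}z_k$ the weight $k+\sum_ij_i$. When its $L^r$ norm is estimated by H\"older's inequality, the exponents $\vartheta$ add up to $(\text{weight}-2/r)/3$.

The monomials of $N$ have weight at most $5$. With $r=2$ and $p_i=2k$, their exponents add up to at most $4/3$. The factor $\|Ae\|$ contributes $2/3$.

The monomials multiplying $\bz$ or $\nabla\bz$ in \eqref{kort} have weight at most $6$ and at least two factors. Take $r=4/3$, with $(p_1,p_2)=(2,4)$ for $D^3z_1Dz_2$ and $p_i=4k/3$ otherwise. Their exponents add up to at most $3/2$. Moreover,
\[
\|\bz\|_{W^{1,4}}\le C\|e\nabla\vp_2\|_{4/3}\le CY^{1/2}\|e\| .
\]

A difference of monomials is a sum of monomials with exactly one factor $e$. So the right-hand side of \eqref{2d} is bounded by a sum of terms $C(Y\|e\|)^{2-\beta}\|e\|_{H^3}^\beta$ with $0\le\beta\le5/3$. Young's inequality gives $\frac d{dt}\|e\|^2\le CY^2\|e\|^2$, and Gronwall's lemma proves the estimate.

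Every realizable map is therefore Lipschitz on compact sets, whereas (i)--(iii) allow maps that are not. Next, let $a\in W$ be nonconstant. There is a force $\bg_1$ with $\vp_a^{\bg_1}\ne\vp_a^0$, since otherwise $\nabla\vp_a^0$ would be pointwise orthogonal to every divergence-free test field. Take $K=\{a,b\}$, with $b\ne a$ close to $a$ in $W$, and let $\bg_a=\bg_1$, $\bg_b=0$. As $b\to a$, the two prescribed trajectories stay a fixed distance apart in $L^2(Q)$. Under any common force, their distance is at most $C\|a-b\|$.
\end{proof}

\begin{remark}
Our proofs give no estimate of the size of the forces and do not track the velocity. Constant friction ensures that fast stirring moves all data by the same flow. We do not treat phase-dependent friction or other potentials.
\end{remark}

\end{document}
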